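\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{known}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[A drift can destroy interior regularity]{A drift can destroy interior regularity: degenerate Bellman equations with constant coefficients in balls of dimension at least six}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
W.~Zhou proved that $C^{1,1}$ data give locally $C^{1,1}$ solutions of weakly nondegenerate Bellman equations with constant coefficients, provided that the domain has a global barrier and the equation is orthogonally invariant in the Hessian. We show that invariance of the second order part alone is not enough, even in a ball. For $d\ge6$ and $2<\beta<2p<4$ we construct a first order perturbation of the equation $\lambda_{\max}(v_{xx})=0$ in the unit ball of $\mathbb R^d$ which satisfies all of Zhou's other hypotheses, and $C^\beta$ data for which the value function is no smoother than $C^{1,p-1}$ at an interior point. The equation depends on $\beta$ and $p$, and its drift is not small. Over this class of equations, $C^2$ data guarantee Lipschitz continuity but no interior $C^{1,\gamma}$-regularity with a common $\gamma>0$, and no H\"older class of data below $C^{3,1}$ guarantees interior $C^{1,1}$-regularity. We also show that the lower bound in Zhou's second derivative estimate has the sharp order, and that the upper bound can be replaced by a constant if some diffusion matrix is singular.
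\end{abstract}

\maketitle

\section{Introduction}

We study how much symmetry the interior $C^{1,1}$ theory of degenerate Bellman equations needs. Our starting point is Zhou's paper \cite{Z1}.

A controller chooses a progressively measurable process $\alpha_t$ with values in a set $A$, and runs
\[
x_t=x+\int_0^t\sigma^{\alpha_s}dw_s+\int_0^tb^{\alpha_s}ds
\]
until its first exit time $\tau$ from a bounded domain $D\subset\mathbb R^d$. The value function
\[
v(x)=\sup_\alpha E\Big[g(x_\tau)e^{-\int_0^\tau c^{\alpha_s}ds}+\int_0^\tau f^{\alpha_t}(x_t)e^{-\int_0^tc^{\alpha_s}ds}dt\Big]
\]
is the probabilistic solution of
\begin{equation}\label{B}
\sup_{\alpha\in A}\big[L^\alpha v-c^\alpha v+f^\alpha\big]=0\ \text{ in }D,\qquad v=g\ \text{ on }\partial D.
\end{equation}
Here $L^\alpha v=\operatorname{tr}(a^\alpha v_{xx})+(b^\alpha,v_x)$ and $a^\alpha=\frac12\sigma^\alpha(\sigma^\alpha)^*$.

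At the boundary, a degenerate equation can halve the smoothness of its data. For example, in the ball $\{|x-e_d|<1\}$ the function $-(x^d)^p$, $1<p<2$, solves $\lambda_{\max}(v_{xx})=0$, while its boundary values behave like $-|x|^{2p}$. For this reason the global $C^{1,1}$ theorems of Caffarelli, Nirenberg and Spruck \cite{CNS} and of Krylov \cite{K89} ask for four derivatives of the data.

The known interior theorems avoid this loss. Data of class $C^{1,1}$ suffice for the complex Monge--Amp\`ere equation in a ball \cite{BT} and for the homogeneous real equation in uniformly convex domains \cite{TU}; see also \cite{OS,DF}. Krylov \cite{K93} proved general interior gradient estimates, and Zhou \cite{Z1,Z3} proved the corresponding second derivative estimates. Zhou allows drift and discount terms. He requires the equation to be unchanged when the Hessian is rotated and its other arguments are held fixed. In \cite{Z2} he does without this symmetry, but there every diffusion must be nondegenerate along the normal to the boundary.

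It is natural to hope that the symmetry is needed only for the second order part, or that it is not needed at all in a ball. Both hopes fail. Our main example belongs to the class of equations
\begin{equation}\label{model}
\sup_{(e,b)\in A}\big[v_{(e)(e)}+v_{(b)}\big]=0
\end{equation}
in a unit ball, where $A$ is compact, $e$ runs over all unit vectors, and $|b|<1$. Without the drift this is $\lambda_{\max}(v_{xx})=0$, which up to sign is the equation of \cite{TU}. We prove the following.
\begin{itemize}
\item For every equation \eqref{model}, $C^{1,1}$ data give a Lipschitz value function. This is standard.
\item If $d\ge6$ and $\gamma\in(0,1]$, some equation \eqref{model} with $C^2$ data has $v\notin C^{1,\gamma}_{loc}$. If $d\ge6$ and $\beta<4$, some equation \eqref{model} with $C^\beta$ data has $v\notin C^{1,1}_{loc}$.
\item Under the hypotheses of \cite{Z1}, the lower bound for $v_{xx}$ proved there has the sharp order of blow-up. The upper bound does not, if some $a^\alpha$ is singular. The sharpness of these bounds was left open in \cite[Remark 2.3]{Z1}.
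\end{itemize}
The second item is the main result. It comes from a single theorem, which says that the halving of the exponent can occur at an interior point, up to an arbitrarily small error. We know of no earlier example of such a loss for a weakly nondegenerate equation with constant coefficients in a strictly convex domain with a global barrier. The recent constant coefficient examples of Fern\'andez-Real \cite{FR} are uniformly elliptic and concern regularity above $C^2$.

Two tools are borrowed from the theory of directional convexity. Products of positive parts of coordinates are the standard test functions for separately convex hulls, see \cite{MP}. Our optimal process splits repeatedly and stops part of its mass at each step, like the laminates of \cite{CFM}.

We write $u_{(\zeta)}=(u_x,\zeta)$, $u_{(\zeta)(\zeta)}=(u_{xx}\zeta,\zeta)$ and $t_+=\max\{t,0\}$. The standard basis is $e_1,\dots,e_d$, and $C^\beta=C^{\lfloor\beta\rfloor,\beta-\lfloor\beta\rfloor}$. Differential inequalities for continuous functions are meant in the sense of distributions.

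\section{Statement of main theorems}

We first recall the setting of \cite{Z1}. The coefficients $\sigma^\alpha$, $b^\alpha$ and $c^\alpha\ge0$ are bounded and continuous on a separable metric space $A$, and do not depend on $x$. The domain is $D=\{\psi>0\}$, where $\psi\in C^3$ and $|\psi_x|\ge1$ on $\partial D$.

\begin{assumption}[Barrier]\label{a1}
$L^\alpha\psi\le-1$ in $D$ for all $\alpha\in A$.
\end{assumption}

\begin{assumption}[Invariance]\label{a2}
The left side of the equation in \eqref{B}, as a function of $(v_{xx},v_x,v,x)$, is unchanged when $v_{xx}$ alone is replaced by $Qv_{xx}Q^*$ with $Q$ orthogonal.
\end{assumption}

\begin{assumption}[Weak nondegeneracy]\label{a3}
$\mu:=\inf_{|\zeta|=1}\sup_\alpha(a^\alpha\zeta,\zeta)>0$.
\end{assumption}

\begin{known}[Zhou {\cite[Theorem 2.3]{Z1}}]
Let Assumptions \ref{a1}--\ref{a3} hold and let $g\in C^{1,1}(\bar D)$. Let the $f^\alpha$ be bounded in $C^{0,1}(\bar D)$ and uniformly semiconvex. Then $v\in C^{1,1}_{loc}(D)\cap C^{0,1}(\bar D)$, equation \eqref{B} holds a.e., and there is a constant $N$ such that a.e.\ in $D$
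\begin{equation}\label{zhou}
-N\Big(|\zeta|^2+\frac{\psi_{(\zeta)}^2}{\psi}\Big)\le v_{(\zeta)(\zeta)}\le N\frac{|\zeta|^2}{\psi},\qquad\zeta\in\mathbb R^d.
\end{equation}
\end{known}

By an \emph{envelope problem with drift} we mean the following special case of \eqref{B}. The domain is the unit ball $D=\{|x-e_d|<1\}$. The set $A$ is a compact set of pairs $\alpha=(e,b)$ with $|e|=1$ and $|b|<1$, in which every unit vector $e$ occurs. The Wiener process is one-dimensional, $\sigma^\alpha=\sqrt2e$, $b^\alpha=b$ and $c^\alpha=f^\alpha=0$.

The equation is then \eqref{model}. Written as $F(v_{xx},v_x)=0$, it satisfies
\[
|F(S,\zeta)-\lambda_{\max}(S)|\le|\zeta|.
\]
Assumption \ref{a1} holds with $\psi=(1-|x-e_d|^2)/(2-2\max_A|b|)$, and Assumption \ref{a3} holds with $\mu=1$. The set $\{a^\alpha\}$ is orthogonally invariant, so Assumption \ref{a2} can fail only through the drift.

\begin{theorem}\label{t1}
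In every envelope problem with drift, $g\in C^{1,1}(\bar D)$ implies $v\in C^{0,1}(\bar D)$.
\end{theorem}

\begin{theorem}\label{t2}
Let $d\ge6$ and $2<\beta<2p<4$. There are an envelope problem with drift, a function $g\in C^\beta(\bar D)$, a point $x_*\in D$ and a constant $c>0$ such that
\begin{equation}\label{main}
v(x_*+te_d)+v(x_*-te_d)-2v(x_*)\le-ct^p
\end{equation}
for all small $t>0$. In particular, $v$ is not semiconvex near $x_*$, and it is not of class $C^{1,\gamma}$ near $x_*$ for any $\gamma>p-1$.
\end{theorem}

\begin{remark}
Taking $p$ close to $1$ shows that, for $d\ge6$, the conclusion of Theorem \ref{t1} cannot be improved to $C^{1,\gamma}_{loc}$ for any fixed $\gamma>0$, even when $g\in C^2$. Taking $\beta$ close to $4$ shows that no H\"older class of data below $C^{3,1}$ can replace Assumption \ref{a2} in Zhou's theorem.
\end{remark}

\begin{remark}
The control set depends on $\beta$ and $p$, and $\max_A|b|$ is close to $1$. We make no claim about small drifts, about $d\le5$, or about data of class $C^{3,1}$.
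\end{remark}

\begin{theorem}\label{t3}
Let $d\ge2$.
\begin{enumerate}
\item Under the hypotheses of Zhou's theorem, suppose that some $a^\alpha$ is singular. Then there is a constant $N$ such that $v_{(\zeta)(\zeta)}\le N|\zeta|^2$ a.e.\ in $D$ for all $\zeta$.
\item For the equation $\lambda_{\max}(v_{xx})=0$ in the ball $\{|x-e_d|<1\}$, there is $g\in C^{1,1}(\bar D)$ such that $\operatorname*{ess\,lim\,inf}_{x\to0}\psi\,v_{x^dx^d}<0$.
\end{enumerate}
\end{theorem}

\section{Outline and strategy of the proof}

Theorems \ref{t1} and \ref{t3} have short proofs, given in Sections \ref{s4} and \ref{s9}. Here is an informal guide to the proof of Theorem \ref{t2}.

The optimal process runs on a binary tree near the lowest point of the ball. Generation $k$ has size $r=r_0\rho^k$. It begins with a parabolic arc, which the drift keeps almost parallel to the sphere. From each end of the arc, three straight segments lead to the midpoint of the next arc. Each segment also extends backwards to the boundary, where the process may stop. The probability of surviving one generation is bounded below by an absolute constant. The drift allows us to take $\rho$ as small as we like without changing this constant.

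Now start the process at distance $t$ below the tree. If it cannot recover the missing height, it must leave the tree when $r\approx\sqrt t$, and it then loses about $t^{\beta/2}$. The probability of getting that far is an arbitrarily small power of $t$. This suggests \eqref{main}.

The main work is to exclude all other policies. Section \ref{s5} reduces this to the construction of a barrier, and Section \ref{s6} describes the tree and the controls. In Section \ref{s7} the barrier is assembled from three families of explicit functions. The first keeps the horizontal position near the tree, and the other two charge for the missing height. Three auxiliary coordinates keep apart the places where different controls are useful, which is why we need $d\ge6$. The boundary data are chosen in Section \ref{s8}.

\section{Proof of Theorem \ref{t1}}\label{s4}

By Assumption \ref{a1} and It\^o's formula, $E(\tau-\bar\tau)\le E\psi(x_{\bar\tau})$ for every stopping time $\bar\tau\le\tau$. Applying It\^o's formula to smooth approximations of $g$, we get
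\[
|Eg(x_\tau)-Eg(x_{\bar\tau})|\le NE\psi(x_{\bar\tau}).
\]
Run one policy from two points $x$ and $y$, and let $\bar\tau$ be the smaller exit time. The two trajectories differ by $x-y$, so at time $\bar\tau$ both are within $|x-y|$ of $\partial D$. Hence the two expected payoffs differ by at most $N|x-y|$, with $N$ independent of the policy. \qed

\section{Reduction to the construction of a barrier}\label{s5}

In Sections \ref{s5}--\ref{s8} we consider only envelope problems with drift.

\begin{lemma}\label{verify}
Let $g\in C(\bar D)$ and $U\in C(D)$. Suppose that $U\ge g$ in $D$ and $L^\alpha U\le0$ in $D$ for all $\alpha\in A$. Then $v\le U$ in $D$.
\end{lemma}

\begin{proof}
The coefficients are constant, so mollifications of $U$ satisfy the same differential inequalities in smaller concentric balls. Let $\tau_j\uparrow\tau$ be the exit times from such balls. It\^o's formula gives $U(x)\ge EU(x_{\tau_j})\ge Eg(x_{\tau_j})$ for every policy. Let $j\to\infty$.
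\end{proof}

\begin{lemma}\label{glue}
Fix $\alpha\in A$ and $N_1\ge0$. Let $\Omega_1,\Omega_2,\dots$ be open subsets of $D$. Let $u_i\ge0$ be bounded and continuous on $D\cap\bar\Omega_i$, with $\sup u_i\to0$, and put $u=\sup_iu_i1_{\Omega_i}$. Suppose that
\begin{enumerate}
\item $L^\alpha u_i\ge-N_1$ in $\Omega_i\cap\{u_i>0\}$;
\item at each point of $D\cap\partial\Omega_i$, either $u_i=0$ or $u_i<u$.
\end{enumerate}
Then $u$ is continuous and $L^\alpha u\ge-N_1$ in $D$.
\end{lemma}

\begin{proof}
The inequality $L^\alpha u\ge-N_1$ is preserved by finite maxima. To see this, mollify, and approximate the maximum by $j^{-1}\log\sum_ie^{ju_i}$.

Fix $\varepsilon>0$ and $x\in D$. Only finitely many $u_i$ exceed $\varepsilon$ somewhere. Let $J$ consist of those among them for which $x\in\Omega_i$ and $u_i(x)>0$, and let $U$ be the maximum of $\varepsilon$ and the functions in $J$. Then $U(x)=\max\{u(x),\varepsilon\}$. By (2), each of the finitely many others has $x\notin\bar\Omega_i$ or $u_i(x)<U(x)$. Hence $\max\{u,\varepsilon\}=U$ near $x$. Thus $\max\{u,\varepsilon\}$ is continuous and satisfies the inequality in $D$. Let $\varepsilon\downarrow0$.
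\end{proof}

\section{Construction of the tree and the control set}\label{s6}

Fix $\beta$ and $p$ as in Theorem \ref{t2}. Increasing $\beta$ slightly, we may assume that $\beta\ne3$. We choose small positive parameters $\rho$, $r_0$, $\epsilon$, in this order, and put
\[
\eta=\frac{\rho^2}{18-16\rho^2},\qquad M=10^6.
\]
The number $\rho$ is subject to finitely many smallness conditions involving only $\beta$, $p$ and absolute constants. They include
\begin{equation}\label{rho}
M^2\rho^{2p-\beta}\le1,\qquad160\eta\le(p-1)\rho.
\end{equation}

The letter $K$ and the symbol $O(\cdot)$ refer to absolute constants. The letter $N$ denotes constants which may depend on $d,\beta,p,\rho,r_0$, but not on $\epsilon$ or on the node of the tree. The symbol $o(1)$ refers to $r_0\to0$ with $\rho$ fixed. It is uniform over the nodes, and for functions it is meant in $C^1$ on bounded sets.

\subsection{Coordinates}
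Define $\xi\in\mathbb R^5$ and $z\in\mathbb R$ by
\begin{gather*}
x^1=\xi^1-\eta\xi^2,\qquad x^2=-\eta\xi^2,\qquad x^j=\sqrt2\,\eta\xi^j\quad(j=3,4,5),\\
x^d=\eta z+\tfrac12(1-\eta)(\xi^1)^2.
\end{gather*}
If $d>6$, none of our functions depends on $x^6,\dots,x^{d-1}$, and these coordinates vanish on the tree. With $x'=(x^1,\dots,x^5)$, put
\[
\Phi(\xi)=\eta^{-1}\Big[1-\sqrt{1-|x'|^2}-\tfrac12(1-\eta)(\xi^1)^2\Big].
\]
Then $z>\Phi(\xi)$ in $D$. Near the origin, and where $x^6,\dots,x^{d-1}$ vanish, this inequality describes $D$. The second order Taylor polynomial of $\Phi$ at $0$ is
\[
\Phi_0(\xi)=\tfrac12(\xi^1)^2-\xi^1\xi^2+\eta\big[(\xi^2)^2+\dots+(\xi^5)^2\big].
\]

The implicit function theorem gives a smooth curve $\xi(\theta)=(\theta,\xi^2(\theta),0,0,0)$ through the origin on which $\Phi_{\xi^1}=0$. Its tangent at $0$ is $(1,1,0,0,0)$. Let $T_\theta$ be the affine function tangent to $\Phi$ at $\xi(\theta)$. Since $\Phi$ is even in each of $\xi^3,\xi^4,\xi^5$, the function $T_\theta$ depends only on $\xi^2$.

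\subsection{Nodes}
The nodes are the finite words $\omega=\omega_1\dots\omega_k$ in the signs $\pm$, including the empty word $\emptyset$. The children of $\omega$ are $\omega+$ and $\omega-$. Let $\Theta=\sum_{j\ge0}\pm\rho^j$, with independent fair signs, and put
\[
r=r_\omega=r_0\rho^k,\qquad\xi^1_\omega=r_0\sum_{j=1}^k\omega_j\rho^{j-1},\qquad\ell_\omega=E\,T_{\xi^1_\omega+r\Theta}.
\]
Each $\ell_\omega$ is an affine function of $\xi^2$, and $\ell_\omega=\frac12(\ell_{\omega+}+\ell_{\omega-})$. Let $\xi^2_\omega$ be the point where $\ell_{\omega+}=\ell_{\omega-}$. Lemma \ref{geom} shows that it exists and is unique.

Attach to each node an ordering $(i_0,i_1,i_2)$ of $\{3,4,5\}$. The root gets $(3,4,5)$. If $\omega$ has $(i_0,i_1,i_2)$, then $\omega+$ gets $(i_2,i_0,i_1)$ and $\omega-$ gets $(i_1,i_2,i_0)$. We complete the definition of the center $\xi_\omega$ by
\[
\xi_\omega^{i_0}=-\frac{\rho r}{1-\rho},\qquad\xi_\omega^{i_1}=\xi_\omega^{i_2}=-\frac r{1-\rho}.
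\]

The \emph{coordinates of $\omega$}, written $(q,s,y_0,y_1,y_2)$, are the components of $(\xi-\xi_\omega)/r$ with indices $1,2,i_0,i_1,i_2$. We also write
\[
n=(q,s,y_1,y_2),\qquad n^*=(-q,-s,y_2,y_1),\qquad Y=(\xi^3,\xi^4,\xi^5)/r.
\]
When the coordinates are bounded by an absolute constant,
\[
|Y|^2=y_0^2+(y_1-1)^2+(y_2-1)^2+O(\rho).
\]
Every definition or statement about $\omega+$ has a counterpart about $\omega-$, obtained by replacing $n$ with $n^*$. We give only the first.

\begin{lemma}\label{geom}
For small $r_0$ the centers are well defined, and the following hold in the coordinates of $\omega$. The center of $\omega+$ is $(1,\bar s,0,1,1+\rho)$, where $\bar s=1+o(1)$. Moreover,
\begin{gather}
\ell_{\omega\pm}=\ell_\omega\mp\kappa_\omega r^2s,\qquad\tfrac12\le\kappa_\omega\le1,\label{ell}\\
\frac{\ell_{\omega+}-\Phi}{r^2}=\eta\big[9-(s-1)^2-|Y|^2\big]-\tfrac12(q-1)^2+(q-1)(s-1)+o(1).\label{height}
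\end{gather}
\end{lemma}

\begin{proof}
For the moment put the origin at $\xi(\xi^1_\omega)$ and divide lengths by $r$. Subtract $T_{\xi^1_\omega}$ from all functions and divide them by $r^2$. Then $\Phi$ becomes $\Phi_0+o(1)$, and the point $\xi(\xi^1_\omega+r\theta)$ becomes $(\theta,\theta+o(1),0,0,0)$. The tangent function at that point becomes $(1-2\eta)(\theta^2/2-\theta s)+o(1)$, where $s$ is the second coordinate.

The variable $\pm1+\rho\Theta$ has mean $\pm1$ and second moment $1/(1-\rho^2)$. Hence $\ell_{\omega\pm}$ becomes
\[
\frac{1-2\eta}{2(1-\rho^2)}\mp(1-2\eta)s+o(1)=\tfrac12+8\eta\mp(1-2\eta)s+o(1).
\]
These two affine functions agree at a single point $s=o(1)$. Thus $\xi^2_\omega=\xi^2(\xi^1_\omega)+o(1)r$, and \eqref{ell} holds with $\kappa_\omega=1-2\eta+o(1)$. The same relation for $\xi^2_{\omega+}$ gives $\bar s=1+o(1)$. The other coordinates of the center follow from the definitions. Subtracting $\frac12q^2-qs+\eta(s^2+|Y|^2)$ gives \eqref{height}.
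\end{proof}

Let $m_\omega$ be the slope of $\ell_\omega$ as a function of $\xi^2$, and let $\mathcal M$ be the closure of the set of all these slopes. We have $m_{\omega\pm}=m_\omega\mp\kappa_\omega r$ and $\xi^1_{\omega\pm}=\xi^1_\omega\pm r$. Summing geometric series from the last common ancestor of two nodes, we get
\begin{align}
|m-m_\omega|&\ge r_\omega/4&&\text{if }m\in\mathcal M,\ m\ne m_\omega,\label{slopes}\\
|\xi^1_{\omega'}-\xi^1_\omega|&\ge r_\omega/(2\rho)&&\text{if $\omega'$ does not begin with $\omega$.}\label{apart}
\end{align}

\subsection{Controls}
Let $A=A_0\cup A_1$. The set $A_1$ consists of all pairs $(e,-e_1/2)$ with $|e|=1$. The set $A_0$ consists of the following pairs $(e,b)$:
\begin{enumerate}
\item[(i)] $e$ is any unit vector in the span of $e_1$ and $e_d$, and $b=(1-\eta)(e^1)^2e_d$;
\item[(ii)] $e$ is the unit vector along $-e_1-e_2+me_d$ with $m\in\mathcal M$, and $b=0$;
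\item[(iii)] $e\in\{e_3,e_4,e_5\}$ and $b=0$.
\end{enumerate}
The set $A$ is compact and $|b|\le1-\eta$ on it, so it defines an envelope problem with drift.

For $\alpha\in A_0$ we have $L^\alpha\xi=0$ and $L^\alpha z=0$. Therefore, at each point, $L^\alpha$ acts on functions of $(\xi,z)$ as a pure second derivative. In case (i) its direction lies in the $(\xi^1,z)$-plane. In case (ii) it is along $\partial_{\xi^2}+m\partial_z$. In case (iii) it is along one of the axes $\xi^3,\xi^4,\xi^5$.

\subsection{The tree}
The \emph{arc} of $\omega$ is the set where $|q|\le1$, $s=y_0=y_1=y_2=0$ and $z=\ell_\omega$. In the variable $x$ it is a piece of a parabola. Let $x_*$ be the point $q=0$ on the arc of the root.

We join the end $q=1$ of the arc to the midpoint of the arc of $\omega+$ along three lines. On all of them $q=1$, $y_0=0$ and $z=\ell_{\omega+}$, while $(s,y_1,y_2)$ equals, respectively,
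\[
(0,l,0),\qquad(l,1,0),\qquad(\bar s,1,l).
\]
These are straight lines in the variable $x$, with directions of types (iii), (ii), (iii). Each is entered at $l=0$. Their \emph{forward ends} are at $l=1$, $l=\bar s$ and $l=1+\rho$.

\begin{lemma}\label{tree}
The arcs lie in $D$. Each of the three lines lies in $D$ for $-3/2\le l\le2$, and meets $\partial D$ at one point with $-5/2<l<-3/2$. Call these points, together with their counterparts for $\omega-$, the six \emph{exit points} of $\omega$. There is a policy with values in $A_0$ under which the process started at $x_*$ almost surely leaves $D$ at an exit point of some node.
\end{lemma}

\begin{proof}
On the arc $\ell_\omega=\ell_{\omega+}$, and the right side of \eqref{height} equals
\[
\tfrac12(1-q^2)+\eta[6+O(\rho)]+o(1)>0.
\]
On the $j$-th line it equals $\eta[6+j-(l-1)^2+O(\rho)]+o(1)$ for $|l|\le3$. This proves the geometric statements.

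On an arc, use the control (i) with $e$ tangent to the arc and $e^1>0$. Then $z$ stays constant, and $\xi^1$ solves a one-dimensional It\^o equation without drift whose coefficient is smooth and positive. So the process reaches an end of the arc. On each line, use the constant control along that line until the process reaches the forward end or the exit point. The exit point comes first with probability at least $1/4$. Hence almost surely only finitely many steps occur.
\end{proof}

\section{Construction of barriers}\label{s7}

A box in the variable $\xi$ is identified with the set of points of $D$ lying over it. For the variable $n$ we use the maximum norm $\|n\|$ and the corresponding distance.

\subsection{The horizontal barrier}
Put
\begin{align*}
P(s,y_1,y_2)&=(s-1)_++(y_1-1)_++(y_2-1)_+\\
&\quad+|1-y_1|\big(|s|+|y_2|\big)+|1-s||y_2|,\\
W_0(n)&=(|q|-1)_++|1+q|P(s,y_1,y_2)+|1-q|P(-s,y_2,y_1).
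\end{align*}
The zero set of $P$ consists of the half-lines $(0,l,0)$, $(l,1,0)$, $(1,1,l)$ with $l\le1$. It meets the zero set of $P(-s,y_2,y_1)$ only at the origin. So the zero set $\Gamma$ of $W_0$ consists of the segment $[-1,1]\times\{0\}$, the half-lines
\[
(1,0,l,0),\qquad(1,l,1,0),\qquad(1,1,1,l),\qquad l\le1,
\]
and their images under $n\mapsto n^*$. Choose an absolute constant $c_0\in(0,1)$ such that $W_0\ge2c_0$ whenever $\|n\|\le6$ and $\dist(n,\Gamma)\ge1/5$. Define
\begin{align*}
V(n)&=(q-1)^2(y_1-\tfrac18)_+\big[(\tfrac34-y_2)_++s_+(1+\tfrac78\rho-y_2)_+\big],\\
W_1(n)&=(W_0(n)-c_0)_++s^2(\tfrac34-y_1)_+(\tfrac34-y_2)_++V(n)+V(n^*).
\end{align*}
Take an absolute constant $K_1\ge1$ with $W_1<K_1$ on $\{\|n\|\le6\}$, and put
\[
W(n)=\begin{cases}\max\{W_1(n),K_1(\|n\|-5)\},&\|n\|\le6,\\ K_1(\|n\|-5),&\|n\|\ge6.\end{cases}
\]

The function $W$ is nonnegative and convex in each variable separately. It is also Lipschitz and semiconvex, since on bounded sets these two properties together are preserved by sums, products and maxima of nonnegative functions. Furthermore,
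\begin{equation}\label{W}
W(n)\le K(1+\|n\|),\qquad W(n)\ge c_0\ \text{ if }\dist(n,\Gamma)\ge\tfrac15.
\end{equation}

In the coordinates of $\omega$ write $\lambda=\frac34+\rho y_0$. For $\omega\ne\emptyset$ define
\begin{gather*}
R_\omega=\Big\{\|n\|<\frac1{4\rho},\ 0<\lambda<1\Big\},\\
B^0_\omega=r^\beta\big[\lambda W(n)+(y_0-\tfrac18)_+\big].
\end{gather*}
For the root let $R_\emptyset=\mathbb R^5$ and $B^0_\emptyset=r^\beta[W(n)+(|y_0|-\frac18)_+]$. Put $B^0=\sup_\omega B^0_\omega1_{R_\omega}$. In the coordinates of $\omega$, the box $R_{\omega+}$ is given by
\begin{equation}\label{child}
|q-1|,\ |s-\bar s|,\ |y_0|,\ |y_1-1|<\tfrac14,\qquad\tfrac14+\rho<y_2<\tfrac54+\rho.
\end{equation}

\begin{lemma}\label{outer}
Consider a point of $R_\omega$ with $0<\lambda<1$, in the coordinates of $\omega$.
\begin{enumerate}
\item $B^0\ge r^\beta\lambda W(n)$.
\item If $\|n\|\le6$ and $|y_0|\ge1/4$, then $B^0\ge\rho r^\beta q^2/K$.
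\item If the point is not in $R_{\omega+}$, and $|q-1|\le\frac14$, $\|n\|\le3$, $|y_0|\le1$, $y_2>\frac14+\rho$, then $B^0\ge\rho r^\beta/K$.
\end{enumerate}
Moreover, at each point of $\partial R_{\omega+}$, either $B^0_{\omega+}=0$ or $B^0_{\omega+}<B^0$.
\end{lemma}

\begin{proof}
Part (1) follows from the definition. So does (2) if $y_0\ge1/4$ or $\omega=\emptyset$. Suppose that $y_0\le-1/4$ and, say, $\omega=\pi+$. Mark the coordinates of $\pi$ with tildes. Then
\[
\tilde q-1=\rho q,\qquad\tilde s,\tilde y_1\ge\tfrac12,\qquad\tilde y_2\le1+\tfrac34\rho,\qquad\|\tilde n\|\le2,\qquad|\tilde y_0|\le6\rho.
\]
So the point is in $R_\pi$, with $\tilde\lambda\ge1/2$ and $V(\tilde n)\ge\rho^3q^2/K$. This gives $B^0\ge\rho^{3-\beta}r^\beta q^2/K$, and (2) follows because $\beta>2$.

In (3), use (2) if $|y_0|\ge1/4$. Otherwise \eqref{child} shows that $n$ is at distance at least $1/5$ from the half-line $(1,1,1,l)$, $l\le1$. All other points of $\Gamma$ have $y_2=0$ or $q=-1$. Thus $\dist(n,\Gamma)\ge1/5$, and we use (1) and \eqref{W}.

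Finally, $B^0_{\omega+}$ vanishes on the face $y_2=\frac14+\rho$ of $R_{\omega+}$. On the other faces (3) applies, while $B^0_{\omega+}\le K\rho^{\beta-1}r^\beta$ by \eqref{W}. Since $\beta>2$, the last assertion holds for small $\rho$.
\end{proof}

\subsection{The vertical barriers}
Let $\omega$ have length $k$. In its coordinates put $\phi_\omega=\ell_\omega-\kappa_\omega r^2qs$. By \eqref{ell},
\begin{equation}\label{close}
|\phi_\omega-\ell_\omega|\le r^2|q||s|,\qquad|\phi_\omega-\ell_{\omega+}|\le r^2|q-1||s|.
\end{equation}
On the box
\[
\Omega^1_\omega=\big\{|q|,|s|<2,\ \ |y_1|,|y_2|<\tfrac12,\ \ \lambda>0,\ \ y_0<1\big\}
\]
define
\[
B^1_\omega=\epsilon M^{2k}\big[\lambda(y_1+\tfrac12)(y_2+\tfrac12)\big]^2(\phi_\omega-z)_+^p.
\]
Next write $\delta=\ell_{\omega+}-z$ and $\delta_*=10\eta r^2$. On the box
\[
\Omega^2_{\omega,+}=\big\{|q-1|<\rho^3,\ -3<s<2,\ |y_0|<1,\ \tfrac14<y_1<2,\ |y_2|<\tfrac12\big\}
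\]
define
\[
B^2_{\omega,+}=\epsilon M^{2k+1}\Big[(y_1-\tfrac14)(y_2+\tfrac12)\max\big\{s+\tfrac12,\ \delta/\delta_*\big\}\Big]^2\delta_+^p.
\]
The box $\Omega^2_{\omega,-}$ and the function $B^2_{\omega,-}$ are the counterparts for $\omega-$. All three boxes lie in $R_\omega$.

Since $z>\Phi$ in $D$, formula \eqref{height} gives
\begin{equation}\label{delta}
\delta\le\eta r^2\big[10-(s-1)^2\big]\le\delta_*\qquad\text{on }\bar\Omega^2_{\omega,+}.
\end{equation}
Together with \eqref{close}, it also gives $\phi_\omega-z\le Nr^2$ on $\bar\Omega^1_\omega$. By \eqref{rho} we have $M^{2k}r^{2p}\le r^\beta$. Therefore, on the respective closed boxes,
\begin{equation}\label{size}
B^0_\omega\le Nr^\beta,\qquad B^1_\omega\le N\epsilon\lambda r^\beta,\qquad B^2_{\omega,\pm}\le N\epsilon r^\beta.
\end{equation}

We call $B^0_\omega$, $B^1_\omega$ and $B^2_{\omega,\pm}$ the \emph{pieces} of $\omega$. Extend each by zero outside its open box, and let $u$ be the supremum of all pieces of all nodes. In the next lemma the boundary values of a piece are those given by its formula.

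\begin{lemma}\label{faces}
If $\epsilon$ is small, then at each point of $D$ on the boundary of its box, each of $B^1_\omega$ and $B^2_{\omega,\pm}$ is either zero or strictly less than $u$.
\end{lemma}

\begin{proof}
\emph{The piece $B^1_\omega$.} Take a boundary point where it is positive. Then $\lambda>0$ and $y_1,y_2>-1/2$, and the point lies in $R_\omega$. By \eqref{size} we are done whenever
\begin{equation}\label{enough}
B^0\ge\lambda r^\beta/N.
\end{equation}
This holds if $y_0=1$, by the definition of $B^0_\omega$. It holds if $|q|=2$, by \eqref{W}. It holds if $|s|=2$, since $W\ge s^2/16$ on the box. By symmetry it remains to consider the face $y_1=1/2$, where
\begin{equation}\label{pin}
W(n)\ge\tfrac1{16}\big[(q-1)^2+s^2\big].
\end{equation}
If also $y_2=1/2$, then $W(n)\ge V(n)+V(n^*)\ge1/8$. By Lemma \ref{outer}(1) and (2), we therefore have \eqref{enough} unless
\[
|q-1|<\rho^3,\qquad|s|<\tfrac14,\qquad y_2<\tfrac12,\qquad|y_0|<1.
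\]
In this last case the point lies in $\Omega^2_{\omega,+}$. Put $\delta_1=\phi_\omega-z>0$. If $\delta\ge\delta_1/2$, then
\[
B^2_{\omega,+}\ge4^{-5}\epsilon M^{2k+1}(y_2+\tfrac12)^2\delta_1^p\ge4^{-5}MB^1_\omega>B^1_\omega.
\]
If $\delta<\delta_1/2$, then \eqref{close} gives $\delta_1\le r^2[(q-1)^2+s^2]$. The bracket is less than $1$, so
\[
B^1_\omega\le\epsilon\lambda r^\beta\big[(q-1)^2+s^2\big]<B^0
\]
by \eqref{pin}, provided that $\epsilon<1/16$.

\smallskip
\emph{The piece $B^2_{\omega,+}$.} It vanishes on the faces $y_1=1/4$ and $y_2=-1/2$, and also on the face $s=-3$ by \eqref{delta}. Take a boundary point where it is positive. By \eqref{size} we are done whenever $B^0\ge r^\beta/N$. This holds
\begin{itemize}
\item if $|q-1|=\rho^3$, since then $V(n)\ge\rho^6/32$;
\item if $s=2$ or $y_1=2$, by \eqref{W};
\item if $|y_0|=1$, by Lemma \ref{outer}(2);
\item if $y_2=1/2$ and the point is not in $R_{\omega+}$, by Lemma \ref{outer}(3).
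\end{itemize}

So let $y_2=1/2$ and let the point be in $R_{\omega+}$. Mark the coordinates of $\omega+$ with primes. Then $\lambda'=\frac14-\rho\ge\frac15$, $y_0'\le-\frac14$ and $|q'|\le\rho^2$. If $\|n'\|\ge1/4$, then $\dist(n',\Gamma)\ge1/5$, and again $B^0\ge r^\beta/N$. If $\|n'\|<1/4$, the point lies in $\Omega^1_{\omega+}$. Parts (1) and (2) of Lemma \ref{outer}, applied to $\omega+$, then give
\begin{equation}\label{pin2}
B^0\ge r^\beta(q'^2+s'^2)/N.
\end{equation}

By \eqref{delta} we have $B^2_{\omega,+}\le25\epsilon M^{2k+1}\delta^p$. If $\phi_{\omega+}-z\ge\delta/2$, then
\[
B^1_{\omega+}\ge\frac{\epsilon M^{2k+2}\delta^p}{4\cdot80^2}>B^2_{\omega,+},
\]
because $M>25\cdot4\cdot80^2$. Otherwise \eqref{close}, applied to $\omega+$, gives $\delta\le r^2(q'^2+s'^2)$. Then $B^2_{\omega,+}\le25M\epsilon r^\beta(q'^2+s'^2)$, which by \eqref{pin2} is less than $B^0$ for small $\epsilon$.
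\end{proof}

We now fix $\epsilon$.

\begin{lemma}\label{sub}
The function $u$ is continuous in $D$, and $L^\alpha u\ge0$ for all $\alpha\in A_0$. There is a constant $N_1>0$ such that $L^\alpha u\ge-N_1$ for all $\alpha\in A_1$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{glue}. In view of \eqref{size} and Lemmas \ref{outer} and \ref{faces}, it is enough to prove the inequalities for each piece on the set where it is positive.

\emph{Controls in $A_0$.} The piece $B^0_\omega$ is independent of $z$ and separately convex in $\xi$. The piece $B^1_\omega$ is convex in $(q,z)$, in $(s,z)$ and in each $y_i$. The piece $B^2_{\omega,+}$ is independent of $q$, and convex in $z$ and in each $y_i$. So only the controls (ii) acting on $B^2_{\omega,+}$ need attention.

Put $\sigma=s+\frac12$. Along a line of type (ii), where $\delta>0$, this piece is a constant multiple of
\[
\max\big\{\sigma_+^2\delta^p,\ \delta_*^{-2}\delta^{p+2}\big\}.
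\]
Parametrize the line by $s$, so that $\dot\delta=r(m_{\omega+}-m)$. If $\dot\delta=0$, both functions are convex. Otherwise $|\dot\delta|\ge\rho r^2/4$ by \eqref{slopes}, and so $(p-1)|\dot\delta|\ge4\delta_*$ by \eqref{rho}. The second function is always convex. The first matters only near points where $0<\delta\le\delta_*\sigma$. At such a point its second derivative is
\begin{multline*}
\delta^{p-2}\big[2\delta^2+4p\sigma\delta\dot\delta+p(p-1)\sigma^2\dot\delta^2\big]\\
\ge\delta^{p-2}\Big[2\delta^2+p\sigma^2|\dot\delta|\big((p-1)|\dot\delta|-4\delta_*\big)\Big]>0.
\end{multline*}
Hence the maximum is locally convex along the line.

\emph{Controls in $A_1$.} We need uniform bounds for the gradients in $x$, and uniform lower bounds for the Hessians. For $B^0_\omega$ scaling gives $Nr^{\beta-1}$ and $-Nr^{\beta-2}$.

Each of the other pieces, where positive, is locally a maximum of at most two functions of the form $Cr^\beta\chi^2\vartheta^\nu$. Here $0<C\le N$, $\nu\in\{p,p+2\}$, and $\chi$ is a product of affine functions of the coordinates of $\omega$. The function $\vartheta$ is $(\phi_\omega-z)/r^2$ or $(\ell_{\omega\pm}-z)/r^2$. Thus
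\[
|\chi|+r|\chi_x|+r^2|\chi_{xx}|\le N,\qquad0<\vartheta\le N,\qquad|\vartheta_x|+|\vartheta_{xx}|\le Nr^{-2}.
\]
So the gradient of $\chi^2\vartheta^\nu$ is at most $Nr^{-2}$. Completing the square in $\vartheta_{(e)}$, we obtain for $|e|=1$
\begin{align*}
(\chi^2\vartheta^\nu)_{(e)(e)}&\ge2\chi\chi_{(e)(e)}\vartheta^\nu+\nu\chi^2\vartheta^{\nu-1}\vartheta_{(e)(e)}-\frac{4\nu}{\nu-1}\chi_{(e)}^2\vartheta^\nu\\
&\ge-Nr^{-2}.
\end{align*}
After multiplication by $Cr^\beta$ these bounds are uniform, since $\beta>2$.
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s8}

Let $X_\omega\subset\mathbb R^5$ be the set of $\xi$-coordinates of the six exit points of $\omega$, and let $X=\bigcup_\omega X_\omega$.

\begin{lemma}\label{data}
There is a nonnegative function $h\in C^\beta_{loc}(\mathbb R^5)$ such that $h=0$ on $X$ and $u\le h(\xi)$ in $D$.
\end{lemma}

\begin{proof}
\emph{Construction of $h$.} Let $\mathcal C$ be the set of accumulation points of $X$. It is a compact subset of the curve $\xi(\theta)$, so $\xi^3=\xi^4=\xi^5=0$ on it. At an exit point of $\omega$ we have $1/2\le|Y|\le4$, and its distance from $\mathcal C$ is comparable to $r_\omega$.

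The open balls of radius $r_\omega/4$ around the points of $X_\omega$, taken over all $\omega$, are pairwise disjoint and miss $\mathcal C$. For different generations this follows from the bounds on $|Y|$. Within one generation it follows from \eqref{apart} and Lemma \ref{tree}.

Let $\Delta$ be a regularized distance from $\mathcal C$ \cite[Chapter VI, Theorem 2]{S}. This is a function which is smooth off $\mathcal C$, comparable to $\dist(\cdot,\mathcal C)$, and has derivatives of order $j$ bounded by a constant times $\Delta^{1-j}$. Take a smooth nondecreasing function $H$ with $H(t)=t$ near $0$ and $H(t)=1$ for $t\ge1/32$. Put
\[
h_0(\xi)=\Delta^\beta(\xi)\prod_\omega\prod_{\bar\xi\in X_\omega}H\big(|\xi-\bar\xi|^2/r_\omega^2\big).
\]
At each point at most one factor in the product differs from $1$. Hence, off $\mathcal C$, the derivatives of $h_0$ of order $j\le4$ are bounded by $N\Delta^{\beta-j}$. Since $h_0=0$ on $\mathcal C$, it follows that $h_0\in C^\beta_{loc}$. Also $h_0=0$ on $X$, and
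\[
h_0(\xi)\ge N^{-1}\dist(\xi,\mathcal C)^{\beta-2}\dist(\xi,X)^2.
\]

We can therefore take $h=Nh_0$ once we know that every piece $B$ of every node $\omega$ has the following two properties.
\begin{enumerate}
\item[(a)] Where $B>0$, the point $\xi$ is at distance at least $r/N$ from $X\setminus X_\omega$, and hence from $\mathcal C$.
\item[(b)] $B\le Nr^\beta\min\{1,\dist(\xi,X_\omega)/r\}^2$.
\end{enumerate}

\emph{Proof of (a).} All pieces of $\omega$ vanish outside $R_\omega$. Consider first an exit point of a node which does not begin with $\omega$, and let, say, $\omega=\pi+$. If the point lies on one of the three lines leading to $\omega$, then in the coordinates of $\pi$ one of $s,y_1,y_2$ is less than $-1$. By \eqref{child}, all three are positive on $R_\omega$. Any other such exit point has $\xi^1=\xi^1_{\omega'}$ for a word $\omega'$ which does not begin with $\omega$. It is separated from $R_\omega$ by \eqref{apart}.

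Now consider an exit point of a node beginning with $\omega+$. In the coordinates of $\omega$ it is within $K\rho$ of $(1,1,0,1,1)$. Its coordinate $y_0'$ relative to $\omega+$ is $O(\rho)$, so $y_2\ge1+\rho-K\rho^2$. Within distance $\rho/16$ of this point we therefore have
\[
W_0<c_0,\quad\|n\|<2,\quad s>0,\quad y_1>\tfrac34,\quad y_2>1+\tfrac78\rho,\quad|y_0|<\tfrac18.
\]
These inequalities give $B^0_\omega=0$, and they exclude the boxes $\Omega^1_\omega$ and $\Omega^2_{\omega,\pm}$.

\emph{Proof of (b).} By \eqref{size} and symmetry, it is enough to consider neighborhoods of a fixed small radius, in the coordinates of $\omega$, of the three exit points with $q=1$.

In these neighborhoods $|y_0|<1/8$, $W=W_1$, $W_0<c_0$ and $y_2<1/8$. So $V(n^*)=0$, while $V(n)\le K(q-1)^2$. The remaining term of $W_1$ is at most $Ks^2$ near the first exit point, which has $s=0$. It vanishes near the other two, which have $y_1=1$. This proves (b) for $B^0_\omega$.

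The boxes $\Omega^1_\omega$ and $\Omega^2_{\omega,-}$ miss these neighborhoods, and $\Omega^2_{\omega,+}$ meets only that of the second exit point $\bar\xi$. There $s+\frac12<0$, so $B^2_{\omega,+}\le Nr^\beta(\delta_+/r^2)^{p+2}$. The function $\ell_{\omega+}-\Phi$ vanishes at $\bar\xi$. By \eqref{height}, which holds in $C^1$,
\[
\delta\le\ell_{\omega+}-\Phi\le Nr|\xi-\bar\xi|.
\]
This completes the proof of (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
With $N_1$ from Lemma \ref{sub}, put
\[
g=x^1-\frac{h(\xi)}{2N_1},\qquad U=x^1-\frac u{2N_1}.
\]
Since $\xi$ is a linear function of $x$, we have $g\in C^\beta(\bar D)$. Note that $L^\alpha x^1=0$ for $\alpha\in A_0$ and $L^\alpha x^1=-1/2$ for $\alpha\in A_1$. Hence $L^\alpha U\le0$ for all $\alpha\in A$ by Lemma \ref{sub}, and $U\ge g$ by Lemma \ref{data}. Lemma \ref{verify} gives
\begin{equation}\label{upper}
v\le x^1-\frac u{2N_1}\le x^1\qquad\text{in }D.
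\end{equation}

Under the policy of Lemma \ref{tree}, the process $x^1_{t\wedge\tau}$ is a bounded martingale, and $h$ vanishes at the exit position. Thus $v(x_*)\ge x_*^1$, and equality holds by \eqref{upper}.

Finally, the point $x_*-te_d$ has the same $\xi$ as $x_*$, and there $\phi_\emptyset-z=t/\eta$. Hence, for small $t>0$,
\[
u(x_*-te_d)\ge B^1_\emptyset(x_*-te_d)=\epsilon(3/16)^2(t/\eta)^p.
\]
Now \eqref{upper} gives $v(x_*-te_d)\le v(x_*)-ct^p$ and $v(x_*+te_d)\le v(x_*)$. Adding these inequalities proves \eqref{main}.
\end{proof}

\section{Proof of Theorem \ref{t3}}\label{s9}

(1) Let $a=a^\alpha$ be singular, with eigenvalues $0=a_1\le\dots\le a_d$. Assumption \ref{a1}, used at a maximum point of $\psi$, shows that $a_d>0$. Take a point where \eqref{B} and \eqref{zhou} hold, and let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $v_{xx}$ there.

The functions $v$, $v_x$ and $f^\alpha$ are bounded. So the equation and Assumption \ref{a2} give $\operatorname{tr}(aQv_{xx}Q^*)\le N$ for every orthogonal $Q$. In particular,
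\[
a_2\lambda_2+\dots+a_d\lambda_d\le N.
\]
By \eqref{zhou}, $v_{(\zeta)(\zeta)}\ge-N|\zeta|^2$ on the subspace $\{\psi_{(\zeta)}=0\}$, which has dimension at least $d-1$. The min-max principle gives $\lambda_2\ge-N$. It follows that $a_d\lambda_d\le N$.

(2) We use a function of the normal variable alone, in the spirit of the boundary example in \cite{CNS}. Define $G$ on $[0,2]$ by $G(0)=G'(0)=0$, with $G''(t)=1/t$ on the intervals $I_j=[4^{-j},4^{-j}+8^{-j}]$, $j\ge1$, and $G''=0$ elsewhere. Then $G$ is convex and $0\le G'\le1$.

Near the origin $\partial D$ is a graph $x^d=\varphi(x^1,\dots,x^{d-1})$ with $|\varphi_x|^2\le N\varphi$. Hence $G\circ\varphi$ has bounded second derivatives. So the restriction of $-G(x^d)$ to $\partial D$ extends to some $g\in C^{1,1}(\bar D)$.

All controlled processes are now martingales. By Jensen's inequality, $v(x)\le-G(x^d)$, and the constant control $e_1$ gives equality. Therefore $v_{x^dx^d}=-1/x^d$ for $x^d$ in the interior of $I_j$. Near the origin, $\psi$ is comparable to $x^d$ in the cone $\{|x|<2x^d\}$. The assertion follows. \qed

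\end{document}
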